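\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf A Counting Proof That Ring Distributions Have No Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduction replaces the test of decomposability with respect to one distribution by equivalent tests with respect to distributions having fewer sub-alphabets. Lin, Masopust, Wonham and Su proved that the ring distribution of size $n\geq 3$ has no reduction, using a path criterion on dependence graphs and a case analysis. We derive their theorem from the definitions, for all $n\geq 3$ at once, by the pigeonhole principle and one telescoping sum. The same pigeonhole lemma leads to an exact version of their general sufficient conditions: a distribution of size at least two has no reduction if and only if its dependence graph is connected after the deletion of any one of its sub-alphabets. This is the counterpart, for languages, of the hinge condition in database theory.
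\end{abstract}

\section{Introduction}
A language is {\em decomposable} with respect to a distribution of its alphabet if it can be recovered from its projections onto the sub-alphabets by taking their synchronous product. The direct test of this property for a regular language has a cost exponential in the number of sub-alphabets. Building on the polynomial test for conditional decomposability~\cite{KMS}, Lin, Ware, Su and Wonham~\cite{LWSW} therefore introduced {\em reductions}, which trade one distribution for several smaller ones.

Lin, Masopust, Wonham and Su~\cite{LMWS} developed a structural method for showing that a distribution has no reduction. Its principal result, Theorem~31 of~\cite{LMWS}, concerns the ring
\[
(\{a_0,a_1\},\{a_1,a_2\},\ldots,\{a_{n-1},a_0\}),\qquad n\geq 3.
\]
Their proof first restricts attention to minimally merged distributions, by a theorem from~\cite{LWSW}. It then builds a candidate counter example (Lemma~20) and gives a criterion for its decomposability, in terms of index sets attached to simple paths (Theorem~26 and Corollaries~29 and~30). Finally, it treats $n=3,4,5$ separately and evaluates the criterion in three cases for $n\geq 6$. We know of no later simplification.

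The closest work outside supervisory control concerns join dependencies, the relational analogue of decomposability. Gyssens and Paredaens~\cite{GP} decompose a join dependency along the {\em hinges} of its hypergraph. Gyssens~\cite{G} shows that these decompositions minimize the size of the largest part; see also~\cite{JCG}.

This note contains the following.
\begin{itemize}
\item We prove the ring theorem (Theorem~\ref{thm:ring}) with a different counter example. It is obtained by deleting the empty string from a language that is decomposable by construction, so only that one string has to be examined. The examination consists of adding $n$ congruences, a device familiar from Tseitin's parity formulas~\cite{T}. No merged distributions, graphs or case distinctions are needed.
\item We characterize the distributions of size at least two that have no reduction (Theorem~\ref{thm:general}). This decides the existence of a reduction, Technical Problem~2 of~\cite{LMWS}, in polynomial time. The connectivity condition comes from the theory of hinges, and the counter example for this theorem adapts the template and matching idea of~\cite{LMWS}. What we add is a short direct proof for languages.
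\end{itemize}
None of the proofs relies on a cited result. As in~\cite{LMWS}, test languages are arbitrary and need not be prefix-closed. The lattice results and search algorithms of~\cite{LMWS} are not considered here.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:basic} gives the pigeonhole lemma. Section~\ref{sec:ref} applies it to rings and then to general distributions. Section~\ref{sec:con} concludes. Appendix~A recovers the path criteria of~\cite{LMWS}, which the body of the note does not use.

\section{Preliminaries}
\label{sec:pre}
Let $\Sigma$ be a finite alphabet, let $\varepsilon$ be the empty string, and put $[1,n]=\{1,\ldots,n\}$. The number of occurrences of $\sigma$ in a string $s$ is written $|s|_\sigma$, and $\sigma\mapsto|s|_\sigma$ is the {\em count function} of $s$. For $B\subseteq\Sigma$, the projection $P_B$ erases all symbols outside $B$. We say that $s$ {\em avoids} $B$ if $P_B(s)=\varepsilon$.

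A {\em distribution} $\Delta=(\Sigma_1,\ldots,\Sigma_n)$ of $\Sigma$ consists of non-empty sub-alphabets that cover $\Sigma$, none of which contains another. We also treat it as a set, of {\em size} $|\Delta|=n$. For $L\subseteq\Sigma^*$, let
\[
L^\Delta=\{s\in\Sigma^*\mid P_B(s)\in P_B(L)\text{ for all }B\in\Delta\}.
\]
This language contains $L$ and is monotone in $L$. We call $L$ {\em $\Delta$-decomposable} if $L^\Delta=L$.

Any language defined by one condition on $P_B(s)$ for each $B\in\Delta$ is $\Delta$-decomposable. Indeed, a string of $L^\Delta$ shares each such projection with a string of $L$, and so meets each condition.

\begin{definition}[\cite{LMWS,LWSW}]
\label{def:red}
A reduction of $\Delta$ is a set $R$ of at least two distributions of $\Sigma$, each of size less than $|\Delta|$, such that a language over $\Sigma$ is $\Delta$-decomposable exactly when it is $\Gamma$-decomposable for all $\Gamma\in R$.
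\end{definition}

\section{A Basic Result}
\label{sec:basic}
The next lemma refutes all candidate reductions simultaneously. Its hypotheses mention only $\Delta$.

\begin{lemma}
\label{lem:key}
A distribution $\Delta$ has no reduction if there is a $\Delta$-decomposable language $K$ such that
\begin{enumerate}
\item[(a)] each sub-alphabet of $\Delta$ is avoided by some non-empty string of $K$;
\item[(b)] no non-empty string of $K$ avoids two sub-alphabets of $\Delta$.
\end{enumerate}
\end{lemma}

{\em Proof}: Put $L=K-\{\varepsilon\}$. By (a), $\varepsilon\in L^\Delta$, so $L$ is not $\Delta$-decomposable. Suppose that $R$ is a reduction and let $\Gamma\in R$. Then every $\Delta$-decomposable language is $\Gamma$-decomposable.

Each $A\in\Delta$ lies in some $B\in\Gamma$.\footnote{This fact is from~\cite{LWSW}. We prove it to keep the argument complete.} To see this, let $N$ consist of the strings in which some symbol of $A$ does not occur. It is defined by a condition on $P_A(s)$, so $N^\Gamma=N\neq\Sigma^*$. If no $B\in\Gamma$ contained $A$, then $P_B(s)\in N$ would hold for all strings $s$ and all $B\in\Gamma$, giving $N^\Gamma=\Sigma^*$.

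Since $|\Gamma|<|\Delta|$, some $B\in\Gamma$ contains two sub-alphabets of $\Delta$. By (b), no string of $L$ avoids $B$, so $\varepsilon\notin L^\Gamma$. Also, $L^\Gamma\subseteq K^\Gamma=K$. Hence $L^\Gamma=L$ for every $\Gamma\in R$, contrary to Definition~\ref{def:red}. \hfill$\blacksquare$

\section{Existence of Reductions}
\label{sec:ref}
We now supply the language $K$, first for rings and then in general.

\subsection{Reduction Refutation for Rings}
\label{sub:ring}
The idea is to count modulo $n-1$ around a ring of length $n$.

\begin{example}
For $n=5$, the string $a_2a_3^2a_4^3$ has the counts $(0,0,1,2,3)$. Their successive differences around the ring are $0,1,1,1,-3$. The first belongs to the avoided sub-alphabet $\{a_0,a_1\}$, and the other four are congruent to $1$ modulo $4$.
\end{example}

\begin{theorem}[Theorem~31 of~\cite{LMWS}]
\label{thm:ring}
Let $n\geq 3$, $\Sigma=\{a_0,\ldots,a_{n-1}\}$ and $\Sigma_i=\{a_i,a_{i+1}\}$, with indices modulo $n$. Then $\Delta=(\Sigma_0,\ldots,\Sigma_{n-1})$ has no reduction.
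\end{theorem}

{\em Proof}: Let $K$ consist of the strings $s$ such that, for each $i$,
\[
s\text{ avoids }\Sigma_i\quad\text{or}\quad |s|_{a_{i+1}}-|s|_{a_i}\equiv 1\pmod{n-1}.
\]
The $i$-th condition depends only on $P_{\Sigma_i}(s)$, so $K$ is $\Delta$-decomposable. We check the hypotheses of Lemma~\ref{lem:key}.

(a) The non-empty string $a_2a_3^2\cdots a_{n-1}^{n-2}$ avoids $\Sigma_0$. It lies in $K$, because each of its other differences is $1$ or $1-(n-1)$. Rotating the indices gives such a string for every $\Sigma_i$.

(b) The $n$ differences of a string $s\in K$ sum to zero. Modulo $n-1$, an avoided $\Sigma_i$ contributes $0$ and any other contributes $1$. So the number of sub-alphabets that $s$ does not avoid is a multiple of $n-1$. If $s\neq\varepsilon$, this number is positive, and hence at least $n-1$. \hfill$\blacksquare$

\subsection{An Exact Criterion for General Distributions}
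\label{sub:general}
The {\em dependence graph} of a distribution has vertex set $\Sigma$ and joins two symbols when they lie in a common sub-alphabet. For $\Delta=(\Sigma_1,\ldots,\Sigma_n)$ with $n\geq 2$, let $G_j$ be the subgraph induced on $\Sigma-\Sigma_j$. Every $\Sigma_i$ with $i\neq j$ contains a vertex of $G_j$, since $\Sigma_i\not\subseteq\Sigma_j$.

For $j\in[1,n]$, define
\[
h_j(\sigma)=\begin{cases}0,&\sigma\in\Sigma_j,\\ j,&\sigma\notin\Sigma_j.\end{cases}
\]
Up to adding $1$, these are the exponents in the template of~\cite{LMWS}. In database terms, they are the rows of the tableau of a join dependency~\cite{MMS}.

\begin{theorem}
\label{thm:general}
A distribution $\Delta$ of size $n\geq 2$ has no reduction if and only if $G_1,\ldots,G_n$ are all connected. If it has a reduction, then it has one with exactly two members.
\end{theorem}

{\em Proof}: Suppose that every $G_j$ is connected. Let $K$ consist of the strings whose count function agrees, on each $\Sigma_i$, with some $h_j$, where $j$ may depend on $i$. Then $K$ is $\Delta$-decomposable. A string with count function $h_j$ is non-empty, lies in $K$ and avoids $\Sigma_j$, which gives (a).

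For (b), let $s\in K$ be non-empty, and take $\sigma$ with $|s|_\sigma=j>0$. Then $j\in[1,n]$, and only $h_j$ takes the value $j$. Hence $\sigma\notin\Sigma_j$, and the count function of $s$ agrees with $h_j$ on every sub-alphabet of $\Delta$ containing $\sigma$. So each neighbour of $\sigma$ in $G_j$ also occurs $j$ times, and by connectivity every vertex of $G_j$ does. Thus $s$ avoids no $\Sigma_i$ with $i\neq j$. By Lemma~\ref{lem:key}, $\Delta$ has no reduction.

Conversely, suppose that the vertices of $G_j$ split into non-empty sets $X$ and $Y$ with no edge between them. Each $\Sigma_i$ with $i\neq j$ meets exactly one of $X$ and $Y$. Put\footnote{This is the splitting used for hinges~\cite{GP}. Its validity is also an instance of the substitution technique of~\cite{LWSW}.}
\begin{align*}
\Delta_X&=\{\Sigma_j\cup X\}\cup\{\Sigma_i\mid\Sigma_i\cap Y\neq\varnothing\},\\
\Delta_Y&=\{\Sigma_j\cup Y\}\cup\{\Sigma_i\mid\Sigma_i\cap X\neq\varnothing\}.
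\end{align*}
These are two distinct distributions. Each arises from $\Delta$ by replacing two or more sub-alphabets with their union. So both have size less than $n$, and $L^{\Delta_X},L^{\Delta_Y}\subseteq L^\Delta$ for every $L$. In particular, a $\Delta$-decomposable language is decomposable for both.

Now let $L$ be decomposable for both, and let $s\in L^\Delta$. Choose $t\in L$ with the same projection $c_1\cdots c_m$ onto $\Sigma_j$ as $s$. Write
\[
s=s_0c_1s_1\cdots c_ms_m,\qquad t=t_0c_1t_1\cdots c_mt_m,
\]
where $s_k,t_k\in(X\cup Y)^*$. Form $u$ from $s$ by replacing each $s_k$ with $P_X(t_k)P_Y(s_k)$. Then $u$ has the same projection as $t$ onto $\Sigma_j\cup X$, and the same projection as $s$ onto $\Sigma_j\cup Y$. The latter set contains every $\Sigma_i$ that meets $Y$, so $u\in L^{\Delta_X}=L$. In turn, $u\in L$ and $s\in L^\Delta$ give $s\in L^{\Delta_Y}=L$. Thus $\{\Delta_X,\Delta_Y\}$ is a reduction. \hfill$\blacksquare$

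\begin{example}
For a ring, every $G_j$ is a path, which gives Theorem~\ref{thm:ring} again. Now add the sub-alphabet $\{a,c\}$ to the ring $(\{a,b\},\{b,c\},\{c,d\},\{d,a\})$. Deleting $\{a,c\}$ leaves the non-adjacent symbols $b$ and $d$. The choice $X=\{b\}$, $Y=\{d\}$ yields the reduction in Example~23 of~\cite{LMWS}.
\end{example}

\section{Conclusions}
\label{sec:con}
That rings of size $n\geq 3$ have no reduction follows from the pigeonhole principle and a sum modulo $n-1$. For any distribution of size $n\geq 2$, the existence of a reduction is decided by $n$ connectivity tests, and a failed test produces a reduction. We do not claim that this reduction is optimal, and the criterion does not decide whether an arbitrary given candidate is a reduction.

\section*{Appendix A}
For completeness, we derive the general criteria of~\cite{LMWS}. Let $\Delta=(\Sigma_1,\ldots,\Sigma_n)$, with $n\geq 2$, and $\Gamma$ be distributions of $\Sigma$. The criteria use two rules for adding a symbol $\sigma\notin S$ to a set $S\subseteq\Sigma$.
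\begin{enumerate}
\item[R1)] For every $j\in[1,n]$, the dependence graph of $\Gamma$ has a path from $S$ to $\sigma$ whose vertices other than $\sigma$ lie outside $\Sigma_j$. In~\cite{LMWS} this is written $Cr_\Gamma(S,\sigma)=[1,n]$.
\item[R2)] Some $T\subseteq S$ with $|T|\geq 2$ lies in exactly one sub-alphabet of $\Delta$, and $T\cup\{\sigma\}$ lies in a sub-alphabet of $\Gamma$.
\end{enumerate}
Call $S$ {\em $\Gamma$-generating} if zero or more applications of the rules enlarge it to $\Sigma$. The template $L_{cand}$ of~\cite{LMWS} consists of the strings with count function $1+h_j$ for some $j$.

\begin{proposition}
\label{prop:rules}
1) If some $B\in\Gamma$ is $\Gamma$-generating, then $L_{cand}$ is $\Gamma$-decomposable. 2) If $\Sigma_i\cup\Sigma_j$ is $\Delta$-generating for all $i\neq j$, then $\Delta$ has no reduction.
\end{proposition}

{\em Proof}: Call $A\subseteq\Sigma$ {\em $j$-closed} if every $C\in\Gamma$ with $C\not\subseteq A$ satisfies $C\cap A\subseteq\Sigma_j\cap\Sigma_k$ for some $k\neq j$. Neither rule adds a symbol outside such an $A$ to a subset of $A$. For R1, a path can leave $A$ only from a vertex of $\Sigma_j$. For R2, the set $T$ would lie in both $\Sigma_j$ and $\Sigma_k$.

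1) Let $s\in L_{cand}^\Gamma$. Its count function equals some $1+h_j$ on $B$. Let $A\supseteq B$ be the set of all symbols on which it equals $1+h_j$. On any $C\in\Gamma$ with $C\not\subseteq A$, it equals $1+h_k$ for some $k\neq j$. Since $h_j$ and $h_k$ agree only on $\Sigma_j\cap\Sigma_k$, the set $A$ is $j$-closed. Hence $A=\Sigma$ and $s\in L_{cand}$.

2) If $\Delta$ has a reduction, then by Theorem~\ref{thm:general} some $G_j$ splits into $X$ and $Y$ as in its proof. The set $\Sigma_j\cup X\neq\Sigma$ is $j$-closed for $\Gamma=\Delta$. It contains $\Sigma_i\cup\Sigma_j$ for any $\Sigma_i$ meeting $X$, so that union is not $\Delta$-generating. \hfill$\blacksquare$\\

Part 1) condenses the matching argument of~\cite{LMWS}. It contains Theorem~26 of that paper, as well as Theorem~44, whose proof is omitted there. Part 2) contains its Corollary~30 and Theorem~46.

\end{document}
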